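\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\regret}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}

\title{The Minimax Regret of\\ Adversarial Bandits with Many Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adversarial bandit problem in which a learner plays $m$ out of $N$ arms in each of $T$ rounds and observes their losses. Its minimax regret against an oblivious adversary is known up to constant factors. We determine the leading term exactly: the minimax regret is $(1+o(1))\sqrt{mNT/2}$ whenever $m$, $N/m$ and $mT/N$ tend to infinity, at arbitrary relative rates. For the classical case $m=1$, with many arms and $\log T=o(\sqrt N)$, we halve the best known upper bound, from $\sqrt{2NT}$ to $(1+o(1))\sqrt{NT/2}$, and prove a lower bound within a factor $\sqrt2$ of it. Our algorithm lets the weight of each arm fluctuate like a branching process, and we analyze the distribution of these fluctuations instead of bounding them by a stability term. The key step shows that, on a fixed loss sequence, the interaction between the arms cannot be correlated with the fluctuations of many of them.
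\end{abstract}

\section{Introduction}

In online learning, a learner repeatedly chooses among $N$ arms and competes with the best fixed choice in hindsight. With full information the optimal regret is known together with its constant: it is asymptotic to $\sqrt{(T/2)\log N}$, and exponential weights attain it \cite{experts}. With bandit feedback only the order $\sqrt{NT}$ is known \cite{exp3,inf}. The classical lower bound has constant $1/20$ \cite{exp3}, and the best upper bound we know of is $\sqrt{2NT}$ \cite{ls19,zl19}.

Algorithms for intermediate kinds of feedback are usually built from these two cases. Erez and Koren \cite{ek}, for example, obtained best-of-all-worlds bounds for feedback graphs by combining the Shannon entropy used for experts with the Tsallis entropy used for bandits. They asked for the optimal dependence on the graph and on the horizon, and these questions have since been largely answered up to constant factors \cite{ito22,rouyer,dann,eldowa,ito24}. A more basic question remains at the bandit end: what is the optimal regret, and what does an algorithm attaining it look like? Lattimore \cite{pareto} raised the problem of finding the exact asymptotic constants.

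We answer this question for bandits with multiple plays \cite{uchiya,kale}, also called semi-bandits on $m$-sets, in which the learner plays and observes $m$ arms per round. For $m\le N/2$ and large $T$ the minimax regret has order $\sqrt{mNT}$. Audibert, Bubeck and Lugosi \cite{abl} proved the upper bound $2\sqrt{2mNT}$; see \cite{toprank} for a lower bound of the same order.

\subsection{Our contributions}

Let $\regret^\star(N,m,T)$ be the minimax expected regret over loss sequences in $[0,1]^N$ that are fixed in advance.

\begin{theorem*}[main, informal]
If $1\ll m\ll N$ and $T\gg N/m$, then
\[
\regret^\star(N,m,T)=(1+o(1))\sqrt{mNT/2}.
\]
If $T\gg N\gg1$ and $\log T\ll\sqrt N$, then
\[
\big(\tfrac12-o(1)\big)\sqrt{NT}\le\regret^\star(N,1,T)\le\big(\tfrac1{\sqrt2}+o(1)\big)\sqrt{NT}.
\]
\end{theorem*}

The first statement places no upper limit on the horizon, and $m$ may grow arbitrarily slowly. To our knowledge, it is the first determination of the leading constant for a many-armed bandit problem against an oblivious adversary. Both upper bounds are attained by explicit algorithms.

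We do not close the gap for $m=1$, and the constant for each fixed $m$ remains open. Our results concern worst-case regret only, and we make no claim of logarithmic regret on stochastic losses. The error terms in our proofs decay slowly, so our parameter choices are not meant as a practical tuning.

\subsection{Overview of main ideas and techniques}

This subsection is informal. Rescale the losses to gains in $[-1,1]$ and imagine that a play has a price, adjusted so that the arms together demand $m$ plays. Each arm receives an income of $\alpha$ per round, demands plays in proportion to its wealth, and keeps its gains net of the price. The income costs the learner $N\alpha T$ in total.

The wealth of an arm then resembles a branching process with immigration. If the arm beats the price by $\varepsilon$ per round, one unit of wealth founds a surviving family with probability about $2\varepsilon$. The arm is thus discovered after about $1/(2\alpha\varepsilon)$ rounds, by which time the learner has missed a gain of $1/(2\alpha)$, whatever $\varepsilon$ is. Minimizing $N\alpha T+m/(2\alpha)$ and converting back to losses gives $\sqrt{mNT/2}$.

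For arbitrary gains, the weight of an arm divided by its noiseless value is a branching process run on a clock that depends on the prices. At a \emph{fixed} reading of the clock, this ratio has the lower tail that the calculation above requires. But the prices depend on the weights, so the clock might stop just when the ratio is unusually small.

Our main technical step rules this out. On a fixed loss sequence, the final clock readings of most of the $m$ best arms can be estimated from the prices in a constant number of random rounds. Only polynomially many vectors of estimates are possible. For each one, the tail bound holds across the $m$ arms with exponentially high probability, so we can take a union bound. This is where we use that the adversary is oblivious.

The lower bound hides about $m$ good arms whose advantage grows like $1/(T-t)$. Since $m$ is large, the fraction of plays spent searching equals the fraction of good arms being missed. This identity and a relative entropy bound give the matching constant.

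\subsection{Additional related work}

Our multiplicative update combines Prod \cite{prod} with Fixed Share \cite{share}, whose bandit version is Exp3.S \cite{exp3}. We also use a small Tsallis entropy component \cite{inf,abl,zs} as a fallback. The tradeoff between the cost of exploring an arm and the regret against it was characterized up to constants, for stochastic bandits, in \cite{pareto}. Centering the losses to reduce variance appears in \cite{zl19}. PDE approaches to sharp bandit bounds were developed in \cite{kobzar} for a symmetric two-armed problem and in \cite{bez} for a related game.

Our supermartingale is a discrete form of the Laplace transform of Feller's branching diffusion \cite{feller}. Controlling adaptivity by short descriptions or by noise is a familiar idea from adaptive data analysis \cite{holdout}, and the randomized price increases in our single-play algorithm resemble the sparse vector technique \cite{dr}. The lower bound uses the data-processing method of \cite{gms}.

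\section{Preliminaries}

\paragraph{Feedback model:}
An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^N$. In round $t$ the learner chooses a random set $S_t\subseteq[N]$ of size $m<N$, and incurs and observes $\ell_{t,j}$ for each $j\in S_t$. The learner knows $T$.

\paragraph{Regret:}
Let $S^\star$ be an $m$-set of minimal total loss. The regret is
\[
\regret=\E\sum_{t=1}^T\sum_{j\in S_t}\ell_{t,j}-\sum_{t=1}^T\sum_{i\in S^\star}\ell_{t,i},
\]
and $\regret^\star(N,m,T)$ is the infimum over learners of its supremum over loss sequences. We work with the gains $g_{t,j}=1-2\ell_{t,j}$ and their sums $G_{t,j}=\sum_{r<t}g_{r,j}$. The regret measured in gains is $2\regret$.

\paragraph{Additional notation:}
We write $\E_t$ for expectation given the history before round $t$, and set
\[
K=\frac Nm,\qquad a=\sqrt{\frac T{2K}},\qquad b=Ka,\qquad \alpha=\frac aT=\frac1{2b}.
\]
Thus $T=2ab$ and $Na=mb=\sqrt{mNT/2}$. Fix a small $\delta\in(0,1/20]$ and let
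\[
n=\delta b,\qquad D=\frac b{\delta^3},\qquad M=\frac a{\delta^3},\qquad
\mu=\frac\alpha M=\frac{\delta^3}T,\qquad s_t=\frac{2T+1-t}{\delta^2}.
\]
We will often use
\[
Mn=\frac T{2\delta^2},\qquad \frac{s_t}D\le4\delta a,\qquad \frac Mn=\frac1{\delta^4K},\qquad \frac T{n^2}=\frac2{\delta^2K}.
\]
The notation $O(\cdot)$ hides absolute constants, and $C_\delta$ denotes constants depending only on $\delta$. The notation $o(\cdot)$ refers to the limit in the theorem being proved, with $\delta$ fixed, and is uniform over loss sequences. In all these limits $K,a\to\infty$, and inequalities are claimed once $K$ and $a$ are large enough in terms of $\delta$.

\section{Branching Weights}\label{sec:weights}

This section describes the state kept for one arm, so we omit the index of the arm.

\subsection{Wealth and demand}

The state consists of a \emph{weight} $v_t\ge0$ and a \emph{fallback score} $z_t$, with $v_1=\delta^5$ and $z_1=-D$. At a price $\lambda>\max\{z_t,n\log v_t\}$, put $u=v_te^{-\lambda/n}$ and define the \emph{wealth} and \emph{demand}
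\begin{equation}\label{eq:wealth}
W_t(\lambda)=\frac{Mu}{1-u}+\frac{s_t}{\lambda-z_t},\qquad
d_t(\lambda)=-W_t'(\lambda)=\frac Mn\frac u{(1-u)^2}+\frac{s_t}{(\lambda-z_t)^2}.
\end{equation}
On this domain $d_t$ decreases strictly from $\infty$ to $0$, so $W_t$ is convex.

In round $t$, the history determines a common price $\Lambda_t$ and a price $\lambda_t\ge\Lambda_t$ for the arm. We assume that $x_t:=d_t(\lambda_t)\le1$, and that $\lambda_t=\Lambda_t$ unless $x_t=1$. Write $u_t=v_te^{-\lambda_t/n}$. The arm is sampled with probability $x_t$, and $O_t$ indicates this event. We compute
\begin{equation}\label{eq:update}
z^+=z_t+1-\frac{(1-g_t)O_t}{x_t},\qquad
v^+=v_t\Big(1-2\mu+\frac{g_tO_t}{nx_t}\Big)+\mu e^{\lambda_t/n}.
\end{equation}
An arm starts out \emph{active}, and its next state is
\begin{equation}\label{eq:rule}
(z_{t+1},v_{t+1})=\begin{cases}
(z^+,v^+)&\text{if it is active and }\lambda_t-z_t<3D,\\
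(z^++2D,0)&\text{if it is active and }\lambda_t-z_t\ge3D,\\
(z^+,0)&\text{if it is inactive.}
\end{cases}
\end{equation}
In the second case the arm \emph{retires}, and it is inactive from then on.

\begin{lemma}\label{lem:cost}
The price $\lambda_t$ lies in the domain of $W_{t+1}$, and
\[
\E_tW_{t+1}(\lambda_t)\le W_t(\lambda_t)+x_tg_t+(1+\delta)\alpha+\frac{4x_t}M+5\delta a\,\ind\{\text{the arm retires in round }t\}.
\]
\end{lemma}

The proof is a second-order expansion, given in Appendix~\ref{app:tech}.

Let $\tau$ be the round in which the arm ceases to be active, with $\tau=T+1$ if there is none. Whether $t<\tau$ is known at the start of round $t$. For $t\le\tau$ write $z_t=G_t-D+e_t$, and let $e^*=\max_{t\le\tau}|e_t|$.

\begin{lemma}\label{lem:fallback}
We have $v_t>0$ for $t\le\tau$, and $\E[(D+e^*)\ind\{e^*>D/4\}]=O(\delta b)$.
\end{lemma}

\begin{proof}
For $t<\tau$ we have $1/x_t\le9D^2/s_t\le9\delta^2D^2/T=9D/(2\delta a)$. Hence $1/(nx_t)=o(1)$, which gives positivity. The process $e_{t\wedge\tau}$ is a martingale with increments $(1-g_t)(1-O_t/x_t)$. These are uniformly $o(D)$, and their conditional variances sum to at most $36\delta^2D^2$. Freedman's inequality \cite{freedman} gives, for $h\ge D/4$,
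\[
\P(e^*\ge h)\le2\exp\Big(-\frac{h^2}{72\delta^2D^2+o(D)h}\Big)\le2\exp\Big(-\frac h{300\delta^2D}\Big).
\]
The expectation is therefore $O(D\exp(-1/(1200\delta^2)))=O(\delta b)$.
\end{proof}

\subsection{The lower tail of a weight}

Let $\phi_t=1-2\mu+g_t/n$ and $\Pi_t=\prod_{r<t}\phi_r$. These numbers are deterministic, and
\begin{equation}\label{eq:Pi}
|\log\Pi_t-G_t/n|\le2\mu T+T(2\mu+1/n)^2\le1.
\end{equation}
Define the normalized weight $y_t$ and the \emph{clock} $A_t$ by
\[
y_t=\frac{v_t}{\Pi_t},\qquad \beta_t=\frac{e^{\Lambda_t/n}}{\Pi_{t+1}},\qquad
A_t=\gamma\sum_{r<t}\beta_r,\qquad\text{where }\gamma=\frac{1+2\delta}{2Mn}\le\frac1T.
\]
If $t<\tau$ and $e^*\le D/4$, then $\Lambda_t<z_t+3D\le G_t+3D$, and so
\begin{equation}\label{eq:B}
\beta_t\le B:=\exp(3\delta^{-4}+2).
\end{equation}
For a level $h\in[0,2D]$ put
\[
\zeta=e^{1-h/n},\qquad p=\frac\mu\gamma=\frac\delta{1+2\delta},\qquad
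\rho(h)=e^\delta\Big(\frac{3\zeta}{\delta^6}\Big)^p.
\]
Note that $1/C_\delta\le\zeta\le e$. Since $n/p=(1+2\delta)b$,
\begin{equation}\label{eq:rho}
\rho(h)=\big(1+O(\delta\log\tfrac1\delta)\big)\exp\Big(-\frac h{(1+2\delta)b}\Big).
\end{equation}

Fix a number $\hat A\ge\zeta/\delta$, which we think of as a guess for the final reading of the clock. Call round $t$ \emph{regular} if $t<\tau$, $\beta_t\le B$ and $\hat A-A_{t+1}\ge\zeta/\delta$. This is known at the start of the round. Define
\[
\theta_t=\frac1{\hat A-A_t},\qquad Z_t=\theta_t^{\,p}\,e^{-\theta_ty_t},
\]
and keep $Z_t$ constant from the first irregular round on.

\begin{lemma}\label{lem:laplace}
The following hold.
\begin{enumerate}
\item[(i)] If rounds $1,\dots,t$ are regular, there is a number $c_t$, known at the start of round $t$, such that $|c_t|=o(1)$, $x_t|c_t|\le C_\delta/n$ and
\[
Z_{t+1}\le Z_t\exp\big(-c_tO_t-x_t(e^{-c_t}-1)\big).
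\]
\item[(ii)] If all rounds before $\sigma$ are regular, $y_\sigma\le\zeta$ and $\hat A-A_\sigma\le3\zeta/\delta$, then $Z_\sigma/Z_1\ge1/\rho(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi=y_tg_t/(n\phi_tx_t)$ if $x_t<1$, and $\xi=0$ if $x_t=1$. By \eqref{eq:update} and $\lambda_t\ge\Lambda_t$,
\[
y_{t+1}\ge y_t+\xi(O_t-x_t)+\mu\beta_t.
\]
If $x_t<1$, then $\lambda_t=\Lambda_t$, so $y_t=u_t\phi_t\beta_t\le2B$, and $x_t\ge Mu_t/n$. In both cases, therefore,
\[
|\xi|\le\frac{\beta_t}M,\qquad x_t|\xi|\le\frac{C_\delta}n,\qquad x_t\xi^2\le\frac{\beta_ty_t}{Mn\phi_t}.
\]
Write $\theta=\theta_t$ and $\theta'=\theta_{t+1}\le C_\delta$, and take $c_t=\theta'\xi$. The two bounds on $c_t$ follow.

We have $\theta'/\theta=1+\theta'\gamma\beta_t$, so $p\log(\theta'/\theta)\le\theta'\mu\beta_t$. Hence
\[
\log(Z_{t+1}/Z_t)\le-(\theta'-\theta)y_t-c_t(O_t-x_t).
\]
Finally, since $\theta'\gamma\beta_t=o(1)$ and $\phi_t=1+o(1)$,
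\[
x_t(e^{-c_t}-1+c_t)\le(1+o(1))\frac{\theta'^2\beta_ty_t}{2Mn}
\le\frac{\theta'^2\gamma\beta_ty_t}{1+\theta'\gamma\beta_t}=(\theta'-\theta)y_t.
\]
The last two displays prove (i).

(ii) Since $w^pe^{-w}\le1$ for $w\ge0$, we have $Z_1\le y_1^{-p}=\delta^{-5p}$. Also $\delta/(3\zeta)\le\theta_\sigma\le\delta/\zeta$, so $Z_\sigma\ge(\delta/(3\zeta))^pe^{-\delta}$.
\end{proof}

\section{Algorithm and Main Result}

The algorithm sets the price at which the total demand, capped at one play per arm, equals $m$. It then draws an $m$-set by maximum-entropy sampling, whose relevant property is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:sampling}
For every $x\in(0,1]^N$ with $\sum_jx_j=m$ there is a random $m$-set $S$ with $\P(j\in S)=x_j$ such that, for all $f\in(0,\infty)^N$,
\[
\E\prod_{j\in S}f_j\le\exp\Big(\sum_jx_j(f_j-1)\Big).
\]
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
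\textbf{Algorithm 1: Branching weights with $m$ plays}

\smallskip
Make every arm active, with $v_{1,j}=\delta^5$ and $z_{1,j}=-D$. For $t=1,\dots,T$:
\begin{enumerate}
\item Find $\Lambda_t$ such that $\sum_jx_{t,j}=m$, where
\[
\lambda_{t,j}=\max\{\Lambda_t,d_{t,j}^{-1}(1)\},\qquad x_{t,j}=d_{t,j}(\lambda_{t,j}).
\]
\item Draw $S_t$ with marginals $x_t$ as in Lemma~\ref{lem:sampling}, and play it.
\item Update every arm by \eqref{eq:update} and \eqref{eq:rule}, with $O_{t,j}=\ind\{j\in S_t\}$.
\end{enumerate}
\end{minipage}}
\end{center}

The price in step 1 exists because $\sum_jx_{t,j}$ decreases continuously from $N$ to $0$ as a function of $\Lambda_t$.

\begin{theorem}\label{thm:main}
As $\min\{m,\,N/m,\,mT/N\}\to\infty$,
\[
\regret^\star(N,m,T)=(1+o(1))\sqrt{mNT/2}.
\]
The upper bound is attained by Algorithm 1 when $\delta$ tends to zero sufficiently slowly.
\end{theorem}

For a single play we need a different way of setting the price, described in Appendix~\ref{app:single}.

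\begin{theorem}\label{thm:single}
As $\min\{N,T/N\}\to\infty$, we have $\regret^\star(N,1,T)\ge(1/2-o(1))\sqrt{NT}$. If also $\log T=o(\sqrt N)$, then $\regret^\star(N,1,T)\le(1+o(1))\sqrt{NT/2}$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

Define the \emph{lag} of arm $i$ by
\[
L_i=G_{T+1,i}-\max\{z_{T+1,i},\,n\log v_{T+1,i}\}.
\]
We split the regret into the cost of the arms' income and the lags of the arms in $S^\star$.

\paragraph{Bounding the cost:}

\begin{lemma}\label{lem:decomp}
Algorithm 1 satisfies $2\regret\le(1+O(\delta))mb+\sum_{i\in S^\star}\E L_i$.
\end{lemma}

\begin{proof}
Let
\[
\Phi_t=\min\Big\{m\Lambda+\sum_{j=1}^N\big(\lambda_j-\Lambda+W_{t,j}(\lambda_j)\big)\Big\},
\]
where the minimum is over $\Lambda$ and over $\lambda_j\ge\Lambda$ in the domain of $W_{t,j}$. For fixed $\Lambda$ the best $\lambda_j$ is $\max\{\Lambda,d_{t,j}^{-1}(1)\}$. The resulting convex function of $\Lambda$ has derivative $m-\sum_jd_{t,j}(\lambda_j)$. So the prices of Algorithm 1 attain the minimum.

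Bound $\Phi_{t+1}$ by its value at the prices of round $t$ and apply Lemma~\ref{lem:cost}. Each arm retires at most once, so
\[
\E\Phi_{T+1}\le\Phi_1+\E\sum_tx_t\cdot g_t+(1+6\delta)Na+\frac{4mT}M.
\]
Here $4mT/M=8\delta^3mb$, and setting all prices to zero gives $\Phi_1=O(\delta Na)$. Dropping nonnegative terms from the definition of $\Phi_{T+1}$ leaves $\sum_{i\in S^\star}\lambda_i$, which is at least $\sum_{i\in S^\star}(G_{T+1,i}-L_i)$. Since $Na=mb$, the claim follows.
\end{proof}

\paragraph{Bounding the lags:}
Let $\mathcal G_i$ be the event that $\tau_i=T+1$ and $e_i^*\le D/4$. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:tail}
Uniformly over $h\in[0,2D]$,
\[
\frac1m\sum_{i\in S^\star}\P(\mathcal G_i,\ L_i>h)\le(1+\delta)\rho(h)+\delta^4+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: fixed guesses.} Fix a vector $\hat A=(\hat A_i)_{i\in S^\star}$ with entries at least $\zeta/\delta$. Let $F_i(\hat A)$ be the event that $\mathcal G_i$ holds, $L_i>h$, and
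\begin{equation}\label{eq:guess}
\zeta/\delta\le\hat A_i-A_{T+1,i}\le3\zeta/\delta.
\end{equation}
On this event all rounds are regular for arm $i$, by \eqref{eq:B}, and $y_{T+1,i}\le\zeta$, by \eqref{eq:Pi}. Lemma~\ref{lem:laplace}(ii) gives $Z_{T+1,i}/Z_{1,i}\ge1/\rho(h)$.

For every $I\subseteq S^\star$, the product $\prod_{i\in I}Z_{t,i}$ is a supermartingale. Indeed, combine Lemma~\ref{lem:laplace}(i) with Lemma~\ref{lem:sampling}, taking $f_i=e^{-c_{t,i}}$ for the arms of $I$ whose rounds $1,\dots,t$ are regular, and $f_j=1$ for the rest. Markov's inequality gives
\[
\P\Big(\bigcap_{i\in I}F_i(\hat A)\Big)\le\rho(h)^{|I|}.
\]
Let $Y(\hat A)$ be the number of events $F_i(\hat A)$ that occur. Expanding the product $\prod_i(1+\delta\ind\{F_i(\hat A)\})$ shows that $\E(1+\delta)^{Y(\hat A)}\le(1+\delta\rho(h))^m$. By Jensen's inequality, every fixed finite set $\mathcal A$ of guesses satisfies
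\begin{equation}\label{eq:union}
\E\max_{\hat A\in\mathcal A}Y(\hat A)\le\frac{\delta\rho(h)m+\log|\mathcal A|}{\log(1+\delta)}
\le(1+\delta)\Big(\rho(h)m+\frac{\log|\mathcal A|}\delta\Big).
\end{equation}

\emph{Step 2: few guesses suffice.} Draw rounds $t_1,\dots,t_k$ uniformly from $[T]$, independently of each other and of the algorithm. Put $\varepsilon=\zeta/(2\delta)$, and let $\bar\beta_{t,i}$ be $\min\{\beta_{t,i},B\}$ rounded down to a multiple of $\varepsilon$. Consider the random guess
\[
\tilde A_i=\frac{2\zeta}\delta+\frac{\gamma T}k\sum_{l=1}^k\bar\beta_{t_l,i}.
\]
Condition on a run of the algorithm in which $\mathcal G_i$ holds. By Chebyshev's inequality, the average of $\beta_{t_l,i}$ over $l$ is within $\varepsilon$ of $T^{-1}\sum_t\beta_{t,i}$, except with probability $B^2/(k\varepsilon^2)$. When it is, $\tilde A_i$ satisfies \eqref{eq:guess}, because $\gamma T\le1$. Choose $k$, depending only on $\delta$, so that the failure probability is at most $\delta^4$. Then
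\[
\sum_{i\in S^\star}\P(\mathcal G_i,\ L_i>h)\le\E Y(\tilde A)+\delta^4m.
\]

Now condition instead on $t_1,\dots,t_k$. Since $\Pi_{t+1,i}$ is deterministic, the vector $(\bar\beta_{t,i})_{i\in S^\star}$ is a fixed, coordinatewise nondecreasing function of the single number $\Lambda_t$. It therefore takes at most $1+mB/\varepsilon$ values. So $\tilde A$ lies in a fixed set $\mathcal A$ with
\[
\log|\mathcal A|\le k\log(1+mB/\varepsilon)=o(m).
\]
Applying \eqref{eq:union} to this set proves the lemma.
\end{proof}

\paragraph{Concluding the upper bound:}
Fix $i\in S^\star$ and omit its index. We always have $L\le G_{T+1}-z_{T+1}$. If the arm retires, the conditional expectation of the right-hand side at the start of round $\tau$ is
\[
-D-e_\tau\le e^*\ind\{e^*>D/4\},
\]
because the increments of $z$ in \eqref{eq:update} are unbiased. If the arm does not retire, then $L\le D+e^*$, which is at most $2D$ on $\mathcal G_i$. Lemma~\ref{lem:fallback} now gives
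\[
\E L_i\le\int_0^{2D}\P(\mathcal G_i,\ L_i>h)\,dh+O(\delta b).
\]
By Lemma~\ref{lem:tail}, \eqref{eq:rho} and $D\delta^4=\delta b$,
\[
\sum_{i\in S^\star}\E L_i\le\big(1+O(\delta\log\tfrac1\delta)+o(1)\big)mb.
\]
Lemma~\ref{lem:decomp} then gives $\regret\le(1+O(\delta\log\frac1\delta)+o(1))mb$. Letting $\delta\to0$ proves the upper bound.

\paragraph{The matching lower bound:}
Let $T_0=\lfloor(1-\delta)T\rfloor$ and $r_t=1-(t-1)/T$. Put $\varepsilon_t=b/(Tr_t)$ for $t\le T_0$ and $\varepsilon_t=0$ afterwards, so that $\max_t\varepsilon_t=o(1)$. Make each arm \emph{good} independently with probability $1/K$. Given the good arms, draw all losses as independent Bernoulli variables, with mean $1/2-\varepsilon_t$ for good arms and $1/2$ for the others. It suffices to bound from below the average regret on this random sequence.

By permuting the arms at random, we may assume that the learner treats them symmetrically. Let $\P_1$ and $\P_0$ be the laws given that arm 1 is good and is not good, respectively. Put
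\[
f_t=\P_1(1\notin S_t),\qquad q_t=\P_0(1\in S_t).
\]
By symmetry $\P(1\in S_t)=1/K$, which gives $q_t=f_t/(K-1)$.

The learner plays $m(1-f_t)$ good arms in expectation in round $t$. The number of good arms has mean $m$ and variance at most $m$. So an $m$-set containing as many good arms as possible contains at least $m-\sqrt m$ of them in expectation. With $w_t=f_t/r_t$, the average regret is therefore at least
\begin{equation}\label{eq:lb}
\sum_{t\le T_0}\varepsilon_t(mf_t-\sqrt m)=mb\Big(\frac1T\sum_{t\le T_0}w_t-o(1)\Big).
\end{equation}

The other arms have the same law under $\P_0$ and $\P_1$. The chain rule and the data-processing inequality for relative entropy give
\begin{equation}\label{eq:kl}
(1-q_t)\log\frac1{f_t}-H(q_t)\le\mathrm{kl}(q_t,1-f_t)\le\sum_{l<t}q_l\,\mathrm{kl}\big(\tfrac12,\tfrac12-\varepsilon_l\big),
\end{equation}
where $H$ and $\mathrm{kl}$ are the binary entropy and relative entropy. We have $q_t=o(1)$, $\mathrm{kl}(\frac12,\frac12-\varepsilon_l)=(2+o(1))\varepsilon_l^2$, and $2\varepsilon_l^2/K=1/(Tr_l^2)$ with $r_l\ge\delta$. Hence, uniformly for $t\le T_0$,
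\[
\log\frac1{f_t}\le\sum_{l<t}\frac{w_l}{Tr_l}+o(1).
\]
Also $\log(1/r_t)=\sum_{l<t}\log(r_l/r_{l+1})\ge\sum_{l<t}1/(Tr_l)$. Subtracting,
\[
w_t-1\ge\log w_t\ge-\sum_{l<t}\frac{w_l-1}{Tr_l}-o(1).
\]
Summing over $t\le T_0$ gives $\sum_{l\le T_0}\omega_l(w_l-1)\ge-o(T)$, where
\[
\omega_l=1+\frac{T_0-l}{Tr_l}=2-\frac{T-T_0+1}{T-l+1}\le2.
\]
As $w_l\ge0$, we conclude that
\[
2\sum_{l\le T_0}w_l\ge\sum_{l\le T_0}\omega_l-o(T)=\big(2-2\delta-\delta\log\tfrac1\delta-o(1)\big)T.
\]
Substituting in \eqref{eq:lb} and letting $\delta\to0$ completes the proof of Theorem~\ref{thm:main}. \qed

\appendix

\section{Branching Weights: Technical Proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We omit the subscript $t$ where possible. Write $x=x'+x''$ for the two terms of the demand in \eqref{eq:wealth}, in that order. We first consider the update \eqref{eq:update}, and then the effect of retirement.

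\emph{The fallback term.} Let $w=\lambda-z$. Since $x''\le1$, we have $w\ge\sqrt{s_t}\ge2$. The increment $\tilde g=z^+-z$ satisfies $\tilde g\le1$, $\E_t\tilde g=g$ and $\E_t\tilde g^2\le4/x$. We use the identity
\[
\frac1{w-\tilde g}=\frac1w+\frac{\tilde g}{w^2}+\frac{\tilde g^2}{w^2(w-\tilde g)}.
\]
Jensen's inequality gives $\E_t[1/(w-\tilde g)]\ge1/(w+1)$. As $s_{t+1}=s_t-\delta^{-2}$,
\[
\E_t\frac{s_{t+1}}{w-\tilde g}\le\frac{s_t}w+x''g+\frac4{w-1}-\frac{\delta^{-2}}{w+1}\le\frac{s_t}w+x''g.
\]
This settles the case of an inactive arm.

\emph{The weight term.} Let $q=1-u$ and $u^+=v^+e^{-\lambda/n}=u+\Delta$, where
\[
\Delta=\frac{ugO}{nx}+\mu(1-2u).
\]
From $x\ge x'$ we get $u/(nx)\le q^2/M$. From $x'\le1$ we get $q\ge\min\{1/2,K^{-1/2}\}$, so $\mu\le q/8$. Thus $|\Delta|\le q/2$, and the same identity gives
\[
\frac{Mu^+}{1-u^+}-\frac{Mu}{1-u}\le\frac{M\Delta}{q^2}+\frac{2M\Delta^2}{q^3}.
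\]
The expectation of the right-hand side is at most
\[
x'g+\frac{4Mu^2}{n^2xq^3}+\alpha\Big(\frac{1-2u}{q^2}+\frac{4\mu}{q^3}\Big).
\]
The middle term equals $4qx'^2/(Mx)\le4x/M$. If $u\ge3/4$, the bracket is nonpositive, because $\mu\le q/8$. Otherwise it is at most $1+256\mu\le1+\delta$, because $1-2u\le q^2$.

\emph{Retirement.} Since $u^+\ge-1/M$, the wealth computed from $(z^+,v^+)$ is at least $-1$. After retirement $\lambda-z_{t+1}\ge D-1$, so the wealth is at most $s_1/(D-1)$. The increase is at most $5\delta a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Put all arms with $x_j=1$ in $S$; for these, $f_j\le e^{f_j-1}$. The remaining marginals lie in $(0,1)$ and sum to an integer $k$. Hence there are weights $\omega_j>0$ such that the law on $k$-sets proportional to $\prod_j\omega_j$ has these marginals \cite{cdl}.

Under this law, the expectation of $\prod_jf_j$ is $\sigma_k((\omega_jf_j)_j)/\sigma_k(\omega)$, where $\sigma_k$ is the elementary symmetric polynomial of degree $k$. The function $\sigma_k^{1/k}$ is concave on the positive orthant \cite{ml}, so the logarithm of this expectation is concave in $f$. At $f=\mathbf 1$ it vanishes and its gradient is the vector of marginals. The tangent inequality there gives the claim.
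\end{proof}

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

Throughout this appendix $m=1$ and $K=N$.

\subsection{Lower bound}

Use the construction from the proof of Theorem~\ref{thm:main}, now with exactly one good arm, chosen uniformly, and with $\varepsilon_t=\frac12\sqrt{N/(Tr_t)}$ for $t\le T_0$. Let $\P_0$ be the law with no good arm, so that $q_t=1/N$. Inequality \eqref{eq:kl} gives
\[
\log\frac1{f_t}\le\sum_{l<t}\frac1{2Tr_l}+o(1)\le\frac12\log\frac1{r_t}+o(1).
\]
The average regret is thus at least $\sum_{t\le T_0}\varepsilon_tf_t\ge(1-\delta-o(1))\sqrt{NT}/2$. Let $\delta\to0$.

\subsection{The algorithm}

With a single best arm, the union bound in Lemma~\ref{lem:tail} is too costly. We instead make the price almost independent of each active arm.

All arms use the same price $\lambda_{t,j}=\Lambda_t$, starting from $\Lambda_1=0$. Let $x_{t,j}=d_{t,j}(\Lambda_t)$ and $X_t=\sum_jx_{t,j}$. We also keep a \emph{reference} bandit algorithm whose expected regret after any number $k\ge1$ of rounds is $O(\sqrt{Nk})$, such as Tsallis-INF \cite{zs}. Its current distribution is $\pi_t$. Round $t$ proceeds as follows.
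\begin{enumerate}
\item With probability $x_{t,j}$, play arm $j$ and set $O_{t,j}=1$. With probability $\delta$, make this a \emph{calibration round}: play $I_t\sim\pi_t$ and update the reference. With the remaining probability, play from $\pi_t$ and discard the feedback. All other indicators $O_{t,j}$ are zero.
\item Update the arms by \eqref{eq:update} and \eqref{eq:rule}, with one exception. An active arm that does not retire and has $u_t\ge1/2$ is \emph{promoted}: it becomes inactive, with
\[
v_{t+1}=0,\qquad z_{t+1}=\max\{z^+,\ \Lambda_t-2s_{t+1}/M\}.
\]
\item In a calibration round, add $g_{t,I_t}/\delta$ to the price. Then, in any round, \emph{raise} the price by $\sqrt T$ with probability
\[
\eta_t=\min\big\{1,\ T^{(X_t-1+3\delta)/\delta}\big\}.
\]
\end{enumerate}
A promotion removes wealth at least $M/2$, since $u^+\ge1/3$, and adds at most $M/2$. So Lemma~\ref{lem:cost} still holds. Lemmas~\ref{lem:fallback} and~\ref{lem:laplace} also apply, with $\tau$ now the round of retirement or promotion.

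\begin{lemma}\label{lem:feasible}
For all $t\le T+1$, the price lies in the domain of every $W_{t,j}$, every $u_{t,j}$ is at most $2/3$, and $X_t\le1-2\delta$.
\end{lemma}

\begin{proof}
We use induction, starting from $X_1\le2\delta$. Call $\Lambda_t-z_{t,j}$ the \emph{gap} of arm $j$. It is at least $\sqrt{s_t}\ge\sqrt T/\delta$. In one round the price falls by at most $1/\delta$, and \eqref{eq:update} increases $z$ by at most $1$ and changes $u$ by at most $\mu+O_{t,j}/M$. Retirement and promotion also leave gaps of order at least $\sqrt T$. Since an arm that stays active has $u_{t,j}<1/2$, the first two claims hold at time $t+1$.

At a fixed price, \eqref{eq:update} changes the sum of the weight terms of the demands by $O((N\alpha+1)/n)=O(1/n)$. A promotion removes a weight term of at least $2M/n$ and adds a fallback term of at most $M/(8n)$. A retirement leaves a demand of at most $5\delta^4/N$, so all retirements together add at most $5\delta^4$. Apart from retirements, then, $X_{t+1}\le X_t+o(1)$.

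Suppose now that $X_t\ge1-3\delta$, so that a raise is certain. Fallback terms with gap at least $D$ sum to at most $4\delta^4$, and do not increase apart from retirements and promotions. All other terms shrink by a factor $1-\Omega(\sqrt T/D)$, which outweighs the increase of $O(1/n)$. Thus $X_{t+1}\le X_t$ apart from retirements. It follows that $X_{t+1}\le1-3\delta+5\delta^4+o(1)$ in every round.
\end{proof}

\subsection{Bounding the cost}

Let $i$ be the best arm, let $J$ be the number of raises, and put $\Gamma=\E\sum_t\pi_t\cdot g_t$. Then $\E\Lambda_{T+1}=\Gamma+\sqrt T\,\E J$. Each round is a calibration round with probability $\delta$, independently of the past. The guarantee of the reference therefore gives $\delta(G_{T+1,i}-\Gamma)=O(\sqrt{N\delta T})$, that is,
\begin{equation}\label{eq:ref}
\Gamma\ge G_{T+1,i}-O(b/\sqrt\delta).
\end{equation}

We track the total wealth $\sum_jW_{t,j}(\Lambda_t)\ge0$, which starts at $O(\delta b)$. Lemma~\ref{lem:cost} controls its change in step 2. After that step the total demand differs from $X_t$ by at most $O(1/\sqrt T)+C_\delta N_t/N$, where $N_t$ arms become inactive in round $t$. Here we use that the sampled arm's score falls by at most $2/x_{t,j}$, which lowers its demand by at most $4/\sqrt{s_t}$.

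By convexity, moving the price by $\Delta$ changes the total wealth by at most $-\Delta$ times the total demand at the new price. A calibration move changes the demand by $O(1/\sqrt T)$, and a raise multiplies it by $1-O(\delta)$. So, up to errors that sum to $C_\delta\sqrt T=o(b)$:
\begin{itemize}
\item calibration in round $t$ changes the wealth by at most $-X_t\,\pi_t\cdot g_t$ in expectation;
\item each raise with $X_t\ge1-4\delta$ lowers the wealth by at least $(1-O(\delta))\sqrt T$.
\end{itemize}
When $X_t<1-4\delta$ we have $\eta_t\le1/T$, so the expected number of other raises is at most one. Summing over the rounds,
\[
0\le\E\sum_t(x_t\cdot g_t-X_t\,\pi_t\cdot g_t)+(1+O(\delta))b-(1-O(\delta))\sqrt T\,\E J.
\]
The learner's expected gain is $\Gamma$ plus the first term on the right. It is therefore at least
\[
\Gamma+(1-O(\delta))\sqrt T\,\E J-(1+O(\delta))b.
\]
By \eqref{eq:ref}, for small $\delta$ the regret is nonpositive unless $\sqrt T\,\E J=O(b/\sqrt\delta)$. We may assume the latter, and then
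\begin{equation}\label{eq:single}
\E J\le C_\delta\sqrt N,\qquad 2\regret\le(1+O(\sqrt\delta))b+\E[G_{T+1,i}-\Lambda_{T+1}].
\end{equation}

\subsection{Bounding the lag}

We omit the index $i$. Let $H_t=G_t-\Lambda_t$, and let $F_h$ be the event that $e^*\le D/4$ and $\max_{t\le\tau}H_t\ge h$.

\begin{lemma}\label{lem:private}
Uniformly over $h\in[0,D/4]$, we have $\P(F_h)\le\rho(h)+o(1)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first time that $H_t\ge h$. On $F_h$, in each round $t<\sigma$ we have $t<\tau$, $u_t<1/2$ and $\Lambda_t-z_t=D-H_t-e_t\ge D/2$. Hence $x_t\le\bar x:=C_\delta/N$, for a suitable constant. Also $\beta_t\le B$ in these rounds, and $y_\sigma\le\zeta$ because $u_\sigma<1$.

\emph{A coupling.} Generate step 1 from a uniform variable $U_t\in[0,1]$. Use $[0,\delta)$ for calibration, and give the arms other than $i$ consecutive intervals starting at $2\delta$. Lemma~\ref{lem:feasible} ensures that these fit. While $x_t\le\bar x$, set $O_t=1$ exactly when $U_t\in[\delta,2\delta)$ and $U_t'\le x_t/\delta$, where $U'_t$ is another uniform variable. Decide each raise by comparing a third uniform variable with $\eta_t$. Let $\mathcal E$ be generated by all the randomness except $(U'_t)_{t\le T}$.

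Using the same randomness, run a \emph{shadow} copy of the algorithm in which $x_{t,i}$ is replaced by zero. This copy is $\mathcal E$-measurable, and Lemma~\ref{lem:feasible} applies to it as well. The two runs have the same prices until they disagree on a raise. While they agree and $x_t\le\bar x$, their raise probabilities differ by at most $\eta_t\bar x\log(T)/\delta$. By \eqref{eq:single}, the probability that they first disagree in such a round is at most
\[
\frac{\bar x\log T}\delta\,\E J\le\frac{C_\delta\log T}{\sqrt N}=o(1).
\]

\emph{The guess.} Compute $\sigma$ and $A_\sigma$ from the shadow prices, and let $\hat A$ be the multiple of $\zeta/\delta$ in $(A_\sigma+\zeta/\delta,A_\sigma+2\zeta/\delta]$. If $\sigma$ does not exist or $A_\sigma>B$, take $\hat A=\zeta/\delta$. Then $\hat A$ is $\mathcal E$-measurable and takes at most $C_\delta$ values. On $F_h$, unless the runs disagree before $\sigma$, Lemma~\ref{lem:laplace}(ii) gives $Z_\sigma/Z_1\ge1/\rho(h)$ in the true run.

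\emph{The supermartingale.} Stop at the first round that is irregular or has $x_t>\bar x$. Given $\mathcal E$ and the past, $O_t$ has mean $\chi_tx_t$, where $\chi_t=\ind\{U_t\in[\delta,2\delta)\}/\delta$. Put
\[
\Upsilon_t=\sum_{l<t}(\chi_l-1)\,x_l\,(e^{-c_l}-1).
\]
By Lemma~\ref{lem:laplace}(i), $Z_te^{-\Upsilon_t}$ is a nonnegative supermartingale conditionally on $\mathcal E$.

For each fixed value of $\hat A$, the process $\Upsilon_t$ is a martingale in the original filtration, with variance at most $C_\delta T/n^2=o(1)$. Doob's inequality and a union bound over the values of $\hat A$ show that $\max_t|\Upsilon_t|\to0$ in probability. The maximal inequality for nonnegative supermartingales now gives the claim.
\end{proof}

To finish, recall that $\Lambda_t>z_t$. In particular $H_t\le D+e^*$ for $t\le\tau$, and $H_{T+1}\le G_{T+1}-z_{T+1}$. There are three cases.
\begin{itemize}
\item If the arm retires, the conditional expectation of $H_{T+1}$ is at most $-D-e_\tau$.
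\item If it is promoted, this expectation is at most $H_\tau+1+2s_1/M=H_\tau+O(\delta b)$.
\item Otherwise $H_{T+1}=H_\tau$.
\end{itemize}
Lemmas~\ref{lem:fallback} and~\ref{lem:private} and \eqref{eq:rho} therefore give
\[
\E H_{T+1}\le\int_0^{D/4}\P(F_h)\,dh+2D\,\P(F_{D/4})+O(\delta b)
\le\big(1+O(\delta\log\tfrac1\delta)+o(1)\big)b.
\]
By \eqref{eq:single}, $\regret\le(1+O(\sqrt\delta)+o(1))b$. Since $b=\sqrt{NT/2}$, letting $\delta\to0$ proves Theorem~\ref{thm:single}. \qed

\end{document}
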